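# A trace class Sard theorem for lower semicontinuous functions and Morse theory for variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We study the critical points of $I-f$, where $I$ is the sum of a $C^1$ function and a proper convex lower semicontinuous function on a separable Banach space, and $f$ is linear. Suppose that $I$ becomes convex when the positive definite covariance form of a Gaussian measure is added. We prove that for almost every $f$ each ball contains finitely many critical points. Under a Palais–Smale condition on bounded sets, each of them has the critical groups of a nondegenerate point of finite index. In Hilbert space the hypothesis means that $I+\frac12(Tu,u)$ is convex for some $T\ge0$ of finite trace, and we give a counterexample for every $T\geq 0$ of infinite trace. We apply the theory to subcritical elliptic variational inequalities with arbitrary convex terms. We also treat subcritical $p$-Laplace equations, where for $p>2$ the forcing term is required to have no critical points.

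## INTRODUCTION

The aim of this paper is to find out when a variational inequality can be made to behave like the Euler equation of a Morse function by changing its right-hand side. Let $X$ be a separable Banach space and $I=\Phi+\psi$, with $\Phi$ of class $C^1$ and $\psi$ proper, convex and lower semicontinuous. For $f\in X^*$, denote by $K(f)$ the set of critical points of $I-f$, that is, of solutions $u$ of

$$\langle\Phi'(u),v-u\rangle+\psi(v)-\psi(u)\ge\langle f,v-u\rangle\qquad\forall v\in X.\tag{1}$$

Szulkin [21] extended the minimax theorems to this class. Morse relations in terms of critical groups are also available [9] [11]. To count solutions with them, one must know that the critical points are isolated and that each contributes exactly once.

For smooth functions on Hilbert space with Fredholm Hessian this is arranged by perturbation, following Smale [20] and Marino and Prodi [17]. In (1) there is no Hessian, and the domain of $\psi$ may have empty interior. If $I+c\|u\|^2$ is convex on a Hilbert space, one can use Lasry's regularization [13], which is discussed in the introduction of [21]. It gives only a Lipschitz gradient, to which Smale's theorem does not apply.

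We show that the answer depends on the trace of the quadratic form which restores convexity. *Let $T\ge0$ be a bounded operator on a separable Hilbert space, and consider the functions $I$ which satisfy a Palais–Smale condition on bounded sets and for which $I+\frac12(Tu,u)$ is convex. All of them become Morse functions after almost every linear perturbation if and only if $\operatorname{tr}T<\infty$* (Corollary 4.4 and Theorem 5.1). By a Morse function we mean one whose critical points are isolated and have the critical groups of a nondegenerate quadratic form of finite index. "Almost every" means outside a Haar null set [6].

The positive part holds in Banach spaces. Let $\gamma$ be a centred Gaussian measure on a separable subspace of $X^*$ whose covariance $q(u)=\int\langle f,u\rangle^2d\gamma(f)$ is positive definite. If $I+\frac12q$ is convex, we prove, with no further assumption, that

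$$\int\sum_{u\in K(f)}e^{-2\langle f,u\rangle-2q(u)}\,d\gamma(f)\le1 .$$

The same method shows that a continuous convex function has, almost everywhere, a second order Fréchet expansion along the Cameron–Martin space. This takes the place of the Hessian. Measure cannot be replaced by Baire category in these results. If $T$ is only compact, $K(f)$ may be an infinite compact set for *every* $f$.

In finite dimensions, finiteness and nondegeneracy for almost every $f$ follow from Minty's parametrization of monotone graphs [19], Alexandrov's theorem [2] and the area formula. Our argument is modelled on this one. Stronger conclusions hold for semialgebraic data [12]. In infinite dimensions, Mignot [18] proved almost everywhere Gâteaux differentiability of Lipschitz maps such as resolvents. Alexandrov's theorem fails if the remainder is measured uniformly in the norm of the space [5], and second derivatives on spaces with a measure are studied in [4]. The area formulas on Wiener space [23] require differentiability of the transformation, which our Lemma 2.1 does not. The comparison of Gaussian pair energies in its proof is borrowed from work on the Kneser–Poulsen problem [1].

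For quasilinear equations, Morse theory in Banach spaces goes back to Uhlenbeck [22]. Perturbation results for nondegenerate operators of $p$-Laplace type are given in [8]. Weighted inequalities and critical group estimates for the degenerate operator, under sign conditions on the nonlinearity, are given in [10] [7]. Our result for the $p$-Laplacian allows the solutions and the nonlinearity to change sign.

Section 1 fixes the terminology. Section 2 contains the counting inequality and Section 3 the second order expansion. The main theorem is proved in Section 4, and the counterexamples are in Section 5. Section 6 deals with boundary value problems.

## 1. PRELIMINARIES

Throughout, $X$ is a separable real Banach space and $I$ satisfies

**(H)** $I=\Phi+\psi$, where $\Phi\in C^1(X,\mathbb R)$ and $\psi:X\to(-\infty,+\infty]$ is proper, convex and l.s.c.

Put $\partial I=\Phi'+\partial\psi$, so that $K(f)=\{u:f\in\partial I(u)\}$. The graph of $\partial I$ is closed in $X\times X^*$. A function $J$ of type (H) satisfies **(PS)** if every sequence with $J(u_n)$ bounded and $\operatorname{dist}(0,\partial J(u_n))\to0$ has a convergent subsequence. Mostly we need compactness only on bounded sets:

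**(C)** If $u_n$ and $I(u_n)$ are bounded, $u_n\in K(f_n)$ and $f_n$ converges in $X^*$, then $(u_n)$ has a convergent subsequence.

We use Ekeland's principle in the following form [21, Lemma 1.3 and proof of Theorem 1.7]. Let $J$ be of type (H) and bounded below on a closed ball. Let $(w_n)$ be a minimizing sequence in the ball which stays away from the boundary. Then there is a minimizing sequence $(w_n')$ with $\|w_n'-w_n\|\to0$ and $\operatorname{dist}(0,\partial J(w_n'))\to0$.

Write $J^c=\{J\le c\}$, with the norm topology, and let $H_k$ denote singular homology.

**1.1. DEFINITION.** — A critical point $u$ of $J$, with $J(u)=c$, is *nondegenerate of index $\mu(u)\in\{0,1,2,\dots\}$* if it is isolated and its critical group $H_k(J^c,J^c\setminus\{u\})$ is $\mathbb Z$ for $k=\mu(u)$ and $0$ for all other $k$.

**1.2. PROPOSITION.** — *Let $J$ satisfy (H) and (PS), and let $a<b$ be noncritical values. If all critical points with $a<J<b$ are nondegenerate, they are finite in number and*

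$$\sum_u t^{\mu(u)}=\sum_k\operatorname{rank}H_k(J^b,J^a)\,t^k+(1+t)Q(t),\tag{2}$$

*where $Q$ is a polynomial with nonnegative integer coefficients. If $J$ is bounded below and has finitely many critical points, all nondegenerate, then $\sum_ut^{\mu(u)}=1+(1+t)Q(t)$.*

*Proof.* — Finiteness follows from (PS). On the epigraph of $J$, which is a complete metric space, put $\mathcal G(u,s)=s$. By [11], the weak slope of $\mathcal G$ is $1$ where $s>J(u)$. Where $s=J(u)$ it is $d/\sqrt{1+d^2}$, with $d=\operatorname{dist}(0,\partial J(u))\in[0,\infty]$. So $\mathcal G$ satisfies the Palais–Smale condition, and its critical points correspond to those of $J$.

For continuous Palais–Smale functions on complete metric spaces, (2) holds with $t^{\mu(u)}$ replaced by the Poincaré polynomial of the critical groups [9]. The projection $\mathcal G^c\to J^c$ is a homotopy equivalence. When $J(u)=c$, it remains one after $(u,c)$ and $u$ are removed. This gives (2). For the last statement take $a<\inf J$, let $b\to\infty$, and note that the epigraph of $J$ is homeomorphic to a convex set. □

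Let $Y$ be a separable Banach space and $\gamma$ a centred Gaussian measure on $Y$. We recall some facts from [3]. The Cameron–Martin space $\mathcal H$ is a separable Hilbert space, with norm $|\cdot|$ and a compact injection $j:\mathcal H\to Y$. Put

$$A=j^*:Y^*\to\mathcal H,\qquad q(v)=|Av|^2=\int\langle f,v\rangle^2d\gamma(f).$$

There is an orthonormal basis $e_i=A\ell_i$ of $\mathcal H$ with $\ell_i\in Y^*$. Let $P_k$ be the orthogonal projection onto $E_k=\operatorname{span}\{e_1,\dots,e_k\}$, and put $\pi_kf=\sum_{i\le k}\langle f,\ell_i\rangle e_i$. Then:

- $\pi_kj=P_k$;
- $\pi_kf$ is a standard Gaussian vector in $E_k$, independent of $f-j\pi_kf$;
- $j\pi_kf\to f$ almost surely and in $L^2(\gamma;Y)$.

A property holds for *almost every* $f$ if it holds outside a universally measurable set which is null for every translate of $\gamma$. If this is so for the translates of some Borel probability measure, the property is called *prevalent*. Prevalent sets are dense and are stable under countable intersections [6].

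Lemma 2.1 and Theorem 3.1 concern an arbitrary pair $(Y,\gamma)$. Elsewhere we assume that **$Y$ is continuously embedded in $X^*$ and $q(u)>0$ for all $u\in X\setminus\{0\}$**, where $u$ is regarded as an element of $Y^*$.

We also use two facts from [15]. Borel images of Borel subsets of Polish spaces are universally measurable. A Borel set in a product of Polish spaces has a universally measurable selection over its projection, and this selection is Borel after a $\gamma$-null set is discarded.

## 2. THE NUMBER OF CRITICAL POINTS

In $\mathbb R^n$, a map which increases distances does not decrease volume. The following lemma is a Gaussian version of this fact.

**2.1. LEMMA.** — *Let $B\subset Y$ be a Borel set and $v$ a Borel map from $B$ into a ball of $Y^*$ with the weak\* topology. Suppose that*

$$2\langle f-f',v(f)-v(f')\rangle+q(v(f)-v(f'))\ge0\qquad\forall f,f'\in B.\tag{3}$$

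*Put $S(f)=f+jAv(f)$ and $\rho(f)=\exp\big(-\langle f,v(f)\rangle-\frac12q(v(f))\big)$. Then $\int_B\rho\,d\gamma\le\gamma(\Gamma)$ for every Borel set $\Gamma\supset S(B)$.*

*Proof.* — By Egorov's theorem and monotone convergence, we may assume that $B$ is bounded and $j\pi_kf\to f$ uniformly on $B$. Then $\log\rho$ is bounded. For $f\in B$ write

$$x=\pi_kf,\qquad z=\pi_kS(f)=x+P_kAv(f),$$

and let $x',z'$ correspond to $f'$. As $k\to\infty$, we have $(x,Av(f'))=\langle j\pi_kf,v(f')\rangle\to\langle f,v(f')\rangle$. Since $A$ is compact, we also have $P_kAv(f)\to Av(f)$. Both limits are uniform. Hence, using (3), we have uniformly on $B\times B$

$$|z-z'|^2\ge|x-x'|^2-o(1),\qquad\tfrac12(|z|^2-|x|^2)=-\log\rho(f)+o(1).\tag{4}$$

Fix $0<r<1$ and consider Mehler's kernel on $E_k$,

$$M_r(x,x')=(1-r^2)^{-k/2}\exp\Big(-\frac{r|x-x'|^2}{2(1-r^2)}+\frac{r(|x|^2+|x'|^2)}{2(1+r)}\Big).$$

With respect to the standard Gaussian measure it defines a selfadjoint contraction $M_r$ of $L^2$, and $M_r=(M_{\sqrt r})^2$. By (4),

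$$M_r(z,z')\le e^{o(1)}M_r(x,x')\big(\rho(f)\rho(f')\big)^{-r/(1+r)}.$$

Multiplying by $\rho(f)\rho(f')$, integrating and using the contraction property, we obtain

$$\iint_{B\times B}M_r(z,z')\rho(f)\rho(f')\,d\gamma\,d\gamma\le e^{o(1)}\int_B\rho^{2/(1+r)}d\gamma.\tag{5}$$

Let $\nu$ be the image of $\rho1_B\gamma$ under $S$. The left-hand side of (5) is the squared $L^2$ norm of the function $\int M_{\sqrt r}(\cdot,\pi_k\xi)\,d\nu(\xi)$. Take a bounded continuous function $\phi$ on $E_n$ and regard it as a function on $E_k$, $k\ge n$. Then $M_{\sqrt r}\phi$ does not depend on $k$. Applying the Cauchy–Schwarz inequality and letting $k\to\infty$ in (5), we get

$$\Big(\int(M_{\sqrt r}\phi)\circ\pi_n\,d\nu\Big)^2\le\int(\phi\circ\pi_n)^2d\gamma\int_B\rho^{2/(1+r)}d\gamma .$$

As $r\to1$ this becomes

$$\Big(\int\chi\,d\nu\Big)^2\le\nu(Y)\int\chi^2d\gamma,\qquad \chi=\phi\circ\pi_n.$$

Now $j\pi_n\xi\to\xi$ almost everywhere for both $\gamma$ and $\nu$. So the inequality extends to all bounded continuous $\chi$ on $Y$, and then, by density in $L^2(\gamma+\nu)$, to $\chi=1_\Gamma$. Since $\nu(\Gamma)=\nu(Y)=\int_B\rho\,d\gamma$, the lemma follows. □

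**2.2. PROPOSITION.** — *Let $\Sigma\subset Y\times X$ be a Borel set such that*

$$\langle f-f',u-u'\rangle\ge-q(u-u')\qquad\forall(f,u),(f',u')\in\Sigma.\tag{6}$$

*Put $S(f,u)=f+2jAu$. For almost every $f$, the fibre $\Sigma_f$ has finitely many points in each ball. Moreover,*

$$\int\sum_{u\in\Sigma_f}e^{-2\langle f,u\rangle-2q(u)}\,d\gamma(f)\le\gamma(S(\Sigma)).\tag{7}$$

*Proof.* — By monotone convergence we may assume that $u$ is bounded on $\Sigma$. The map $S$ is injective on $\Sigma$. Indeed, if $S(f,u)=S(f',u')$, the left-hand side of (6) equals $-2q(u-u')$, so $u=u'$ and $f=f'$.

Choose a Borel selection $u_1:B_1\to X$ of $\Sigma$, where $B_1$ has full measure in the projection of $\Sigma$. Remove its graph and repeat. We obtain selections $u_i:B_i\to X$ with disjoint graphs. For $f$ outside a $\gamma$-null set, they exhaust $\Sigma_f$ unless $f$ belongs to every $B_i$.

Each $v=2u_i$ satisfies (3), and the images of the graphs under $S$ are disjoint. Lemma 2.1 therefore gives

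$$\sum_i\int_{B_i}e^{-2\langle f,u_i(f)\rangle-2q(u_i(f))}d\gamma(f)\le\gamma(S(\Sigma))\le1 .$$

For fixed $f$ the integrands have a positive lower bound independent of $i$. Hence $\bigcap B_i$ is $\gamma$-null, and (7) follows.

The set of $f$ with infinite fibre is universally measurable. Since (6) is invariant under translations of $f$, this set is null for every translate of $\gamma$. □

**2.3. THEOREM.** — *Suppose that $I$ satisfies (H) and that $I+\frac c2q$ is convex on a closed convex set $U$, where $c>0$. For almost every $f$, the set $K(f)\cap U$ has finitely many points in each ball. Moreover,*

$$\int\sum_{u\in K(f)\cap U}e^{-2c\langle f,u\rangle-2c^2q(u)}\,d\gamma(f)\le1 .$$

*Proof.* — Let $u\in K(f)\cap U$ and $w\in U$. The function

$$t\mapsto(I-f)(u+t(w-u))+\tfrac c2t^2q(w-u),\qquad0\le t\le1,\tag{8}$$

is convex. By (1), its right derivative at $0$ is nonnegative, so it is nondecreasing. In particular,

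$$I(w)-I(u)\ge\langle f,w-u\rangle-\tfrac c2q(w-u).\tag{9}$$

Adding two such inequalities shows that the pairs $(f,cu)$ satisfy (6). Now apply Proposition 2.2. □

The constant $1$ is attained when $I$ is the indicator function of a point.

## 3. SECOND DERIVATIVES OF CONVEX FUNCTIONS

**3.1. THEOREM.** — *Let $W:Y\to\mathbb R$ be convex and continuous. There is a Borel set $\mathcal R$, of full measure for every translate of $\gamma$, with the following property. For $\xi\in\mathcal R$ there are $y\in\mathcal H$ and a compact operator $D=D(\xi)\ge0$ on $\mathcal H$, Borel in $\xi$, such that*

$$W(\xi+jh)=W(\xi)+(y,h)+\tfrac12(Dh,h)+o(|h|^2).\tag{10}$$

*Furthermore, the subgradients $y'$ of $W(\xi+j\,\cdot)$ at $h$ satisfy, uniformly,*

$$y'=y+Dh+o(|h|).\tag{11}$$

*Proof.* — The infimal convolutions of $W$ with $n\|\cdot\|$ coincide with $W$ on open sets which exhaust $Y$. So we may assume that $W$ is Lipschitz, with constant $L$. Consider the closed sets

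$$\Gamma_{k,\varepsilon}=\{\xi:W(\xi+jh)+W(\xi-jh)-2W(\xi)\le\varepsilon|h|^2\ \ \forall h\in E_k^\perp\},$$

which increase with $k$. We estimate their measure by sliding paraboloids, as in the Alexandrov–Bakelman–Pucci argument.

Let $\gamma_k$ be the law of $f-j\pi_kf$. Its Cameron–Martin space is $E_k^\perp$, and $A_k=(1-P_k)A$ plays the role of $A$. Put $\tau_k^2=\int\|f\|^2d\gamma_k$. Then $\|A_k\|\le\tau_k\to0$.

Fix $f_0\in Y$. For each $f$, the function $W(f_0+f+jh)-\frac\varepsilon2|h|^2$ attains its maximum over $E_k^\perp$, because $j$ is compact. Let $h$ be a maximizer, $\xi=f_0+f+jh$ and $a\in\partial W(\xi)$. Then

$$\langle jh',a\rangle\le W(\xi+jh')-W(\xi)\le\varepsilon(h,h')+\tfrac\varepsilon2|h'|^2\qquad\forall h'\in E_k^\perp .$$

Hence $\xi\in\Gamma_{k,\varepsilon}$ and $h=A_ka/\varepsilon$.

Choose $h$ and $a$ measurably in $f$. The maximum value is a convex function of $f$, and $a(f)$ is a subgradient of it. So $f\mapsto a(f)$ is monotone, and $v=a/\varepsilon$ satisfies (3). Lemma 2.1 for $\gamma_k$, followed by Jensen's inequality, gives

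$$\gamma_k(\Gamma_{k,\varepsilon}-f_0)\ge\exp\Big(-\frac{L\tau_k}\varepsilon-\frac{L^2\tau_k^2}{2\varepsilon^2}\Big).$$

Since $f_0$ is arbitrary, Fubini's theorem gives the same bound for the measure of $\Gamma_{k,\varepsilon}$ under any translate of $\gamma$. Thus $\bigcap_n\bigcup_k\Gamma_{k,1/n}$ has full measure.

Let $\mathcal R$ consist of the points $\xi$ of this set at which $W(\xi+j\,\cdot)$ has a second order expansion on every $E_k$. This is a Borel set. It has full measure by Alexandrov's theorem and Fubini's theorem.

Let $\xi\in\mathcal R$, and let $y$ be a subgradient of $W(\xi+j\,\cdot)$ at $0$. Put

$$w(h)=W(\xi+jh)-W(\xi)-(y,h)\ge0.$$

Given $0<\theta<\frac12$, there is $k$ such that $w(h)\le\theta^2|h|^2$ on $E_k^\perp$. The limit of $2w(th)/t^2$ as $t\to0$ is a nonnegative quadratic form on $\bigcup E_n$. It is at most $2\theta^2|h|^2$ for $h\perp E_k$. So it extends to a form $(Dh,h)$ with $\|D^{1/2}(1-P_k)\|^2\le2\theta^2$. As $\theta$ is arbitrary, $D$ is compact. Its matrix entries are limits of second difference quotients of $W$, so $D$ is Borel in $\xi$.

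Write $h=a+b$ with $a\in E_k$ and $b\perp E_k$. By convexity,

$$w(h)\le(1-\theta)\,w\Big(\frac a{1-\theta}\Big)+\theta|b|^2,\qquad w((1-\theta)a)\le(1-\theta)w(h)+\theta|b|^2 .$$

Using the expansion on $E_k$, we find that

$$\limsup_{h\to0}|h|^{-2}\big|w(h)-\tfrac12(Dh,h)\big|\le C\theta,$$

with $C$ independent of $\theta$. This proves (10).

Finally, for $|e|=1$ and $\delta>0$,

$$\delta|h|\,(y'-y,e)\le w(h+\delta|h|e)-w(h)\le\delta|h|\,(Dh,e)+\delta^2\|D\|\,|h|^2+o(|h|^2).$$

Divide by $\delta|h|^2$, take the supremum over $e$, and let first $h$ and then $\delta$ tend to $0$. This gives (11). □

## 4. NONDEGENERACY OF CRITICAL POINTS

For degenerate operators we need a hypothesis weaker than convexity. Let $f_0\in Y$ and $u_0\in K(f_0)$. We say that (G) holds at $(f_0,u_0)$ if

**(G)** there are a closed ball $U$ centred at $u_0$, an open neighbourhood $V$ of $f_0$ in $Y$ and $c>0$ such that the function (8) is nondecreasing for all $f\in V$, $u\in K(f)\cap U$ and $w\in U$.

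The proof of Theorem 2.3 shows that (G) holds if $I+\frac c2q$ is convex near $u_0$.

**4.1. THEOREM.** — *Suppose that $I$ satisfies (H) and (C). Let $O\subset Y$ be open, and assume (G) at every $(f_0,u_0)$ with $f_0\in O$ and $u_0\in K(f_0)$. Then, for almost every $f\in O$, all critical points of $I-f$ are nondegenerate. In particular, the Morse relations (2) hold for each such $f$ for which $I-f$ satisfies (PS).*

*Proof.* — Countably many sets $V\times\operatorname{int}U$ cover all the pairs in question, so it suffices to treat one of them. Replacing $I(u)$ by $cI(u/c)$, we may assume $c=1$. By (9), the Borel set

$$\Sigma=\{(f,u):f\in V,\ u\in K(f)\cap U\}$$

satisfies (6), and $I$ is bounded below on $U$. Hence

$$W(\xi)=\sup_{w\in U}\{\langle\xi,w\rangle-I(w)-q(w)\}$$

is a Lipschitz convex function on $Y$. If $(f,u)\in\Sigma$ and $\xi=S(f,u)$, then (9) shows that the supremum is attained at $u$. Thus $Au$ is a subgradient of $W(\xi+j\,\cdot)$ at $0$.

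Let $\mathcal R$ and $D$ be given by Theorem 3.1. Call $(f,u)\in\Sigma$ *regular* if $\xi=S(f,u)$ belongs to $\mathcal R$ and $1-2D(\xi)$ is invertible. The theorem follows from the next two lemmas. □

**4.2. LEMMA.** — *For almost every $f$, all pairs $(f,u)\in\Sigma$ are regular.*

*Proof.* — Apply (7) to $\Sigma\setminus S^{-1}(\mathcal R)$ and to its translates. The right-hand side vanishes, so almost every fibre of this set is empty.

Since $D$ is compact, every other irregular pair belongs to one of the Borel sets

$$\Sigma_k=\{(f,u)\in\Sigma:\ \xi\in\mathcal R,\ \ker(1-2D)\ne0,\ \|(1-P_k)D\|\le\tfrac14\}.$$

By Fubini's theorem, it suffices to show that the projection of $\Sigma_k$ meets each plane $f_0+jE_k$ in a Lebesgue null set. Let

$$Z=\{e+2Au:\ e\in E_k,\ (f_0+je,u)\in\Sigma_k\}\subset\mathcal H .$$

Since $S$ is injective, $h\in Z$ determines $e=e(h)$. We must prove that $e(Z)$ is null.

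Fix $h\in Z$ and put $D=D(f_0+jh)$. By (11), for $h'\in Z$,

$$e(h')-e(h)=(1-2D)(h'-h)+o(|h'-h|).$$

Write $h'-h=a+b$ with $a\in E_k$ and $b\perp E_k$, and apply $\Pi=1-P_k$. This gives $b=Ra+o(|a|)$ as $h'\to h$, where

$$R=2(1-2\Pi D\Pi)^{-1}\Pi D|_{E_k}.$$

In particular, there is $n=n(h)$ such that $|h'-h|\le n|a|$ whenever $|h'-h|\le1/n$. So $Z$ is a countable union of pieces on each of which $P_k$ has a Lipschitz inverse.

On such a piece, $e$ is a function of $P_kh$. It is differentiable relative to its domain, with derivative $(1-2D)(1+R)$. This derivative is singular, because a nonzero vector in $\ker(1-2D)$ has the form $a+Ra$ with $a\neq0$.

Therefore the points of the domain within distance $r$ of a given point are mapped to a set of outer measure $o(r^k)$. By Vitali's covering lemma, the image of the piece is null. □

**4.3. LEMMA.** — *If $(f,u)$ is regular and $u\in\operatorname{int}U$, then $u$ is nondegenerate. Its index is the number of eigenvalues of $D$ greater than $\frac12$, counted with multiplicity.*

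*Proof.* — For $w\in U_0=U-u$ and $z\in\mathcal H$, put

$$J(w)=(I-f)(u+w)-(I-f)(u),\qquad J_z(w)=J(w)+|Aw-z|^2,\qquad\Theta(z)=\inf_{U_0}J_z .$$

Thus $\Theta$ is a regularization of Lasry's type, with $q$ in place of the squared norm.

*Step 1: the minimizer.* Let $w_*$ be a critical point of $J_z$, with $z$ and $w_*$ small. Then $u+w_*\in K(f')$, where $f'=f+2j(z-Aw_*)\in V$. Moreover, $J_z(w)$ differs by a constant from $(I-f')(u+w)+q(w-w_*)$. By (G),

$$J_z\text{ is nondecreasing on segments in }U_0\text{ issuing from }w_*,\qquad J_z(w)\ge J_z(w_*)+\tfrac12q(w-w_*).\tag{12}$$

This applies to $z=0$ and $w_*=0$, so $0$ is the only minimizer of $J_0$.

By Ekeland's principle, the compactness of $j$ and (C), a minimizing sequence of $J_z$ which stays away from $\partial U_0$ has a subsequence converging to a minimizer. It follows that *every* minimizing sequence of $J_0$ tends to $0$. Otherwise (12) would give one on a small sphere about $0$.

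Now $|J_z-J_0|\le C|z|$ on the domain of $J$ in $U_0$, for $|z|\le 1$. So for small $z$, the minimizing sequences of $J_z$ eventually lie in any prescribed neighbourhood of $0$. Hence $J_z$ has a minimizer $\sigma(z)$ near $0$. It is unique by (12), and all minimizing sequences converge to it. Consequently $\sigma$ is continuous, and $\sigma(0)=0$.

*Step 2: the derivative of $\Theta$.* Expanding the square gives

$$\Theta(z)=|z|^2+2(Au,z)+W(\xi)-W(\xi+2jz).$$

Here $A(u+\sigma(z))$ is a subgradient of $W(\xi+j\,\cdot)$ at $2z$, and it depends continuously on $z$. So $\Theta$ is $C^1$ near $0$, and by (11)

$$\Theta'(z)=2(z-A\sigma(z))=2(1-2D)z+o(|z|).\tag{13}$$

If $w$ is a small critical point of $J$, then $w=\sigma(Aw)$ by (12), whence $\Theta'(Aw)=0$. By (13), $Aw=0$, and so $w=0$. Thus $u$ is isolated.

*Step 3: $J$ and $\Theta$ have the same critical groups.* We have $\Theta(Aw)\le J(w)$ and $J(\sigma(z))\le\Theta(z)$. So, near the origins, $A$ maps $J^0$ into $\Theta^0$ and $\sigma$ maps $\Theta^0$ into $J^0$. Both take nonzero points to nonzero points, since $A$ is injective and $\sigma(z)=0$ implies $\Theta(z)=|z|^2$.

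Let $w\in J^0$, and let $w_t$ lie on the segment from $w$ to $\sigma(Aw)$. By (12),

$$J(w_t)+q(w_t-w)\le J(w)\le0 .$$

Hence $w_t\in J^0$, and $w_t=0$ only if $w=0$.

Let $z\in\Theta^0$, and let $z_t$ lie on the segment from $z$ to $A\sigma(z)$. Then

$$\Theta(z_t)\le J(\sigma(z))+|A\sigma(z)-z_t|^2\le\Theta(z)\le0 ,$$

and the middle inequality is strict unless $z_t=z$. Hence $z_t\in\Theta^0$, and $z_t=0$ only if $z=0$.

These homotopies show, by excision, that $A$ and $\sigma$ induce inverse isomorphisms between the local homology groups of $J^0$ and $\Theta^0$ at $0$.

*Step 4: the critical groups of $\Theta$.* Split $z=z_++z_-$ according to the sign of $1-2D$. The negative subspace has finite dimension $\mu$. Put $\mathcal C_\delta=\{|z_+|\le\delta|z_-|\}$. For small $\delta$, (13) gives

$$\mathcal C_\delta\subset\Theta^0\subset\mathcal C_{1/\delta}\quad\text{near }0.$$

It also shows that $\Theta$ is nonincreasing near $0$ along the flow $e^{-t}z_++e^tz_-$. This flow preserves $\mathcal C_\delta$ and carries $\mathcal C_{1/\delta}$ into $\mathcal C_\delta$ in a fixed time. So $\Theta^0$ has the same local homology at $0$ as $\mathcal C_\delta$, which is that of $\mathbb R^\mu$. □

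**4.4. COROLLARY.** — *Let $X$ be a Hilbert space, and let $I$ satisfy (H). Suppose that $I+\frac12(Tu,u)$ is convex, where $T\ge0$ and $\operatorname{tr}T<\infty$. For a prevalent set of $f\in X$, each ball contains finitely many critical points of $I-f$. If (C) holds, then for a prevalent set of $f$ they are all nondegenerate.*

*Proof.* — Add to $T$ an injective nonnegative operator of finite trace. The sum is the covariance of a Gaussian measure on $Y=X$. Now apply Theorems 2.3 and 4.1. □

## 5. NECESSITY OF THE TRACE CONDITION

Let $X$ be an infinite dimensional Hilbert space, and let $u_i$ denote the coordinates in an orthonormal basis. Take $\delta_i>0$ with $\sum\delta_i^2<\infty$. Let $\psi_i$ be the piecewise linear interpolant of $t^2/2$ at the points of $\delta_i\mathbb Z$. For an operator $T'\ge0$ with $\|T'\|<1$, put

$$I(u)=\sum_i\psi_i(u_i)-\tfrac12(T'u,u).\tag{14}$$

Since $0\le\psi_i-t^2/2\le\delta_i^2/8$, the function $I$ is continuous and satisfies (H), and every $I-f$ is coercive. With the compact cube $\mathcal Q=\{x:|x_i|\le\delta_i/2\}$ we have

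$$\partial I(u)\subset(1-T')u+\mathcal Q,\quad\text{with equality if }u_i\in\delta_i\mathbb Z\text{ for all }i.\tag{15}$$

Hence (C) holds, every $I-f$ satisfies (PS), and every $K(f)$ is compact and nonempty.

**5.1. THEOREM.** — *Let $T\ge0$ be bounded, with $\operatorname{tr}T=\infty$. There is a function (14) such that $I+\frac12(Tu,u)$ is convex and, for a prevalent set of $f$, no critical point of $I-f$ is isolated.*

*Proof.* — In a suitable basis there is a diagonal operator $T'\le T$ with entries $\varepsilon_i\in[0,\frac12]$ and $\sum\varepsilon_i=\infty$. If $T$ is compact, truncate its eigenvalues. Otherwise take a small multiple of a spectral projection of infinite rank.

With this $T'$, the set $K(f)$ is the product of the solution sets $K_i$ of the scalar inclusions

$$f_i+\varepsilon_it\in\partial\psi_i(t),$$

and $\operatorname{diam}K_i\le2\delta_i$. The point $n\delta_i$ belongs to $K_i$ exactly when

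$$|f_i-(1-\varepsilon_i)n\delta_i|\le\delta_i/2.$$

These intervals have spacing $(1-\varepsilon_i)\delta_i$, and consecutive ones overlap in length $\varepsilon_i\delta_i$.

Add to an arbitrary $f$ a random vector with independent coordinates, uniform on $[0,(1-\varepsilon_i)\delta_i]$. The events $\#K_i\ge2$ are then independent, with probabilities at least $\varepsilon_i$. By the Borel–Cantelli lemma, almost surely infinitely many of them occur. In that case the product has no isolated points. □

**5.2. REMARK.** — Take instead $\varepsilon_i\in(0,\frac12]$ with $\sum\varepsilon_i<\infty$, so that Corollary 4.4 applies. The set of $f$ such that $f_i$ is interior to an overlap for some $i\ge n$ is open and dense. So for a residual set of $f$, no critical point is isolated. Thus Corollary 4.4 has no analogue for Baire category.

**5.3. THEOREM.** — *There is a function (14), with $T'$ compact, such that $K(f)$ is infinite for every $f\in X$.*

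*Proof.* — Divide the indices into blocks $\Lambda_0,\Lambda_1,\dots$ of sizes $n_k$. Take $n_0=1$ and $\varepsilon_0=\frac78$. For $k\ge1$ take

$$m_k=k+3,\qquad n_k=m_km_{k+1},\qquad\varepsilon_k=2/m_k .$$

Write $s_k(x)=\sum_{i\in\Lambda_k}x_i$. Call a sequence $x$ *admissible* if $|x_i|\le2$ on $\Lambda_0$ and

$$\Big|x_i-\frac{s_{k-1}(x)}{m_k}\Big|\le\frac12+\frac1{m_k}\qquad(i\in\Lambda_k,\ k\ge1).$$

Admissible sequences satisfy bounds $|x_i|\le R_k$ on $\Lambda_k$, with fixed constants $R_k$.

We claim that for any real numbers $a_i$ there are infinitely many admissible sequences with $x_i\in\mathbb Z-a_i$. Every admissible choice on the first few blocks can be continued. So it suffices to find, for each $k\ge1$, admissible choices on $\Lambda_0\cup\dots\cup\Lambda_{k-1}$ for which $s_{k-1}$ takes $m_k$ values spaced by $1$. This is clear for $k=1$.

Assume it for $k$. Then the numbers $s_{k-1}/m_k$ are equally spaced modulo $1$. So for each $i\in\Lambda_k$, at least one of the $m_k$ choices allows two consecutive values of $x_i$. Some choice therefore allows this for at least $n_k/m_k=m_{k+1}$ indices. Changing these coordinates one at a time gives $m_{k+1}$ values of $s_k$ spaced by $1$. The claim follows.

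Now let $\delta_i=d_k$ on $\Lambda_k$, and define

$$(T'u,u)=\sum_{k\ge0}\varepsilon_k\sum_{i\in\Lambda_k}u_i^2+2\sum_{k\ge1}\frac{(1-\varepsilon_k)d_k}{m_kd_{k-1}}\,s_{k-1}(u)s_k(u).$$

Choose the ratios $d_k/d_{k-1}$ so small that $\sum n_k(1+R_k^2)d_k^2<\infty$, and that the second sum is at most one tenth of the first in absolute value. Then $T'$ is compact, $T'\ge0$ and $\|T'\|<1$.

Let $x$ be admissible and put $z_i=\delta_ix_i$. Then $z\in X$, and for $i\in\Lambda_k$ with $k\ge1$,

$$\frac{((1-T')z)_i}{d_k}=(1-\varepsilon_k)\Big(x_i-\frac{s_{k-1}(x)}{m_k}\Big)-\frac{1-\varepsilon_{k+1}}{m_{k+1}}\Big(\frac{d_{k+1}}{d_k}\Big)^2s_{k+1}(x).$$

The first term has absolute value at most $\frac12-2m_k^{-2}$. For $k=0$ it is replaced by $x_i/8$, which has absolute value at most $\frac14$. Decreasing the ratios further, we obtain $(1-T')z\in\mathcal Q$ for all admissible $x$.

Given $f$, let $\bar u=(1-T')^{-1}f$ and $a_i=\bar u_i/\delta_i$. By the claim and (15), infinitely many points $\bar u+z$ belong to $K(f)$. □

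## 6. APPLICATIONS

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain. In this section $\Phi(u)=-\int_\Omega G(u)\,dx$, where $G'=g$. We use Ehrling's lemma in the following form. If $X$ is reflexive and compactly embedded in $L^r$, then for every $\eta>0$ there is $c$ such that

$$\|w\|_{L^r}^2\le\eta\|w\|^2+c\,q(w)\qquad\forall w\in X.\tag{16}$$

Otherwise there would be a bounded sequence in $X$ with $\|w_n\|_{L^r}=1$ and $q(w_n)\to0$, and a weak limit point would contradict the definiteness of $q$.

**6.1. THEOREM.** — *Let $X=H^m_0(\Omega)$ or $H^m(\Omega)$, and let $\psi=\frac12\|u\|^2+\psi_0$, where $\psi_0$ is any proper convex l.s.c. function. Suppose that*

$$|g(s)-g(t)|\le C(1+|s|+|t|)^{r-2}|s-t|,$$

*where $2\le r<\infty$ and $X$ embeds compactly in $L^r$. Let $\gamma$ be any centred Gaussian measure with full support on $Y=X^*$. For almost every $f$, inequality (1) has finitely many solutions in each ball, and all are nondegenerate. If $g$ is bounded, their total number is finite and odd.*

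*Proof.* — On each ball, Hölder's inequality and (16) give

$$\int(g(u)-g(v))(u-v)\,dx\le C\|u-v\|_{L^r}^2\le\|u-v\|^2+c\,q(u-v).$$

So $I+\frac c2q$ is convex there. If $u\in K(f)$ and $u'\in K(f')$, the monotonicity of $\partial\psi_0$ gives

$$\|u-u'\|\le\|f-f'\|+\|\Phi'(u)-\Phi'(u')\|.$$

Since $\Phi'$ is compact, (C) follows. Now apply Theorems 2.3 and 4.1.

If $g$ is bounded, then $K(f)$ is bounded, and $I-f$ is coercive and satisfies (PS). Put $t=1$ in the last assertion of Proposition 1.2. □

The theorem covers all the convex terms occurring in [21, Section 5]: the constraint $u\ge0$, the term $\int|\nabla u|$, and convex integrals over $\Omega$ or $\partial\Omega$. They need not be even or satisfy any growth condition.

**6.2. REMARK.** — Proposition 2.2 does not require a potential. Consider the stationary Navier–Stokes equations with zero boundary values and $N\le3$. Add a term $\partial\psi_0(u)$ with $\psi_0\ge0=\psi_0(0)$, as for a Bingham fluid. The convective term contributes at least $-C\|u'\|\,\|u-u'\|^2_{L^4}$ to $\langle f-f',u-u'\rangle$, and solutions satisfy $\|u\|\le C\|f\|$. By (16), Proposition 2.2 applies on each ball after rescaling $u$. So there are finitely many solutions for almost every force. For $\psi_0=0$, generic finiteness is due to Foias and Temam [14].

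In low dimensions ellipticity can be dropped altogether.

**6.3. THEOREM.** — *Let $N/2<s<m$, and let $g$ be locally Lipschitz. Let $F$ be a convex l.s.c. function with $F(0)<\infty$ and $F(\zeta)\ge|\zeta|^2-C$. On $X=H^s(\Omega)$, put $\psi(u)=\int F(\nabla^mu)\,dx$ for $u\in H_0^m$, and $\psi=+\infty$ otherwise. Let $\gamma$ be white noise on $Y=X^*$. For almost every $f$, inequality (1) has finitely many solutions in each ball of $X$, and all are nondegenerate.*

*Proof.* — The embedding $H^s\subset L^2$ is Hilbert–Schmidt. So white noise is a Gaussian measure on $X^*$, with $q(u)=\|u\|_{L^2}^2$. Since $H^s\subset L^\infty$, on each ball $I+\frac c2q$ is convex for some $c$. Condition (C) follows from the compactness of $H^m\subset H^s$. Apply Theorems 2.3 and 4.1. □

Finally we consider

$$-\Delta_pu=g(u)+f,\qquad u\in X=W_0^{1,p}(\Omega),\tag{17}$$

which corresponds to $\psi(u)=\frac1p\int|\nabla u|^p$. Let $p^*=Np/(N-p)$ if $p<N$, and $p^*=\infty$ otherwise.

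**6.4. THEOREM.** — *Let $1<p<r<p^*$, and let $g\in C^1(\mathbb R)$ satisfy $|g(t)|\le C(1+|t|^{r-1})$. Let $\gamma$ be any centred Gaussian measure with full support on $Y=C^1(\overline\Omega)$. Put*

$$O=Y\ \text{ if }p\le2,\qquad O=\{f\in Y:\nabla f\ne0\text{ on }\overline\Omega\}\ \text{ if }p>2 .$$

*For almost every $f\in O$, problem (17) has finitely many solutions in each ball, and all are nondegenerate. If $N\ge2$, the functions $f$ with this property are dense in $L^s(\Omega)$ for every $s\in[1,\infty)$.*

For $p>2$ the linearized operator degenerates where $\nabla u=0$. The next lemma shows that the equation itself makes up for this loss.

**6.5. LEMMA.** — *Let $p>2$, and let $u_0,b_0\in C^1(\overline\Omega)$ satisfy $|\nabla u_0|+|\nabla b_0|>0$ on $\overline\Omega$. For every $\eta>0$ there is $c$ with the following property. If $-\Delta_pu=b$, and $(u,b)$ is sufficiently close to $(u_0,b_0)$ in $C^1(\overline\Omega)$, then*

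$$\int w^2\le\eta\int|\nabla u|^{p-2}|\nabla w|^2+c\,q(w)\qquad\forall w\in W_0^{1,p}.$$

*Proof.* — Put $a=|\nabla u|^{p-2}$ and $Z=\{\nabla u_0=0\}$. Choose $\kappa>0$ with $|\nabla b_0|\ge2\kappa$ on $Z$. Given $\varepsilon>0$, cover $Z$ by finitely many balls $B_i$, with associated unit vectors $\nu_i$, such that

$$|\nabla u|\le\varepsilon,\qquad\nu_i\cdot\nabla b\ge\kappa\quad\text{in }B_i\cap\Omega$$

for all $(u,b)$ close enough to $(u_0,b_0)$.

Let $w\in C_c^\infty(B_i\cap\Omega)$, and let $t>0$ be small. Near $\operatorname{supp}w$, the $C^1$ function

$$\phi(x)=2\varepsilon+\frac{u(x+t\nu_i)-u(x)}t$$

takes values in $[\varepsilon,3\varepsilon]$ and satisfies $-\operatorname{div}(a_t\nabla\phi)\ge\kappa$. Here $a_t(x)$ is the average of the Hessian of $|\zeta|^p/p$ over the segment from $\nabla u(x)$ to $\nabla u(x+t\nu_i)$. Testing with $w^2/\phi$ gives

$$\frac\kappa{3\varepsilon}\int w^2\le\int a_t\nabla w\cdot\nabla w.$$

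Letting $t\to0$, we obtain

$$\int w^2\le\frac{3(p-1)\varepsilon}\kappa\int a|\nabla w|^2 .$$

Take $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i^2\le1$, and with equality near $Z$. For $w\in C_c^\infty(\Omega)$, apply the last inequality to each $\chi_iw$. Since $a$ is bounded below away from $Z$, we get

$$\int w^2\le C_0\varepsilon\int a|\nabla w|^2+C_1\int aw^2,\tag{18}$$

where $C_0$ is independent of $\varepsilon$.

There is a smooth function $\zeta$, vanishing near $Z$, such that $C_1a\le\frac14+\zeta^2$ for all $u$ close to $u_0$. For such $u$,

$$\int|\nabla(\zeta w)|^2\le C_2\int(a|\nabla w|^2+w^2).$$

Expand $\zeta w$ in the orthonormal Dirichlet eigenfunctions $\varphi_l$ of $-\Delta$. For large $k$ this gives

$$\int\zeta^2w^2\le\varepsilon\int a|\nabla w|^2+\frac14\int w^2+\sum_{l\le k}\Big(\int\zeta\varphi_lw\Big)^2 .$$

The space $j\mathcal H$ is dense in $L^2$, and $\langle jh,w\rangle^2\le|h|^2q(w)$. So the last sum is at most $\frac14\int w^2+c\,q(w)$. Substituting in (18), we find

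$$\frac14\int w^2\le(C_0+1)\varepsilon\int a|\nabla w|^2+c\,q(w).$$

It remains to choose $\varepsilon$ small and use the density of $C_c^\infty(\Omega)$. □

*Proof of Theorem 6.4.* — Condition (C) holds because $\Phi'$ is compact and $-\Delta_p$ has a continuous inverse. It follows that the solutions in a closed ball form a compact set, which is finite if they are isolated. So the first assertion follows from Theorem 4.1 once (G) is verified.

Let $f_0\in O$ and $u_0\in K(f_0)$. Since $g$ is subcritical, solutions with $(f,u)$ in a bounded subset of $Y\times X$ are bounded in $L^\infty$. By [16] they are then bounded in some $C^{1,\alpha}(\overline\Omega)$. Hence, if $U$ and $V$ are small, the functions $u$ and $b=g(u)+f$ are $C^1$-close to $u_0$ and $b_0=g(u_0)+f_0$ whenever $f\in V$ and $u\in K(f)\cap U$.

Differentiating (8), we see that it suffices to prove

$$\langle I'(u+w)-I'(u),w\rangle\ge-c\,q(w)\tag{19}$$

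for these $u$ and all small $w\in X$. Put $\omega(t)=t^2$ for $|t|\le1$ and $\omega(t)=|t|^r$ otherwise. The left-hand side of (19) is at least

$$c_0\int(|\nabla u|+|\nabla w|)^{p-2}|\nabla w|^2-C\int\omega(w).\tag{20}$$

Suppose $p>2$. The first integral dominates a positive multiple of $\int|\nabla u|^{p-2}|\nabla w|^2+\|w\|^p$. The second is at most $\int w^2+o(\|w\|^p)$. Where $\nabla u_0=0$ we have $\nabla b_0=\nabla f_0\ne0$. So Lemma 6.5 applies and gives (19).

Suppose $p\le2$. Since $\nabla u$ is bounded, the first integral in (20) dominates a positive multiple of

$$E=\int\min(|\nabla w|^2,|\nabla w|^p).$$

If $p=2$, put $w_1=w$. If $p<2$, let $w_1\in H_0^1$ solve $\Delta w_1=\operatorname{div}(1_{\{|\nabla w|\le1\}}\nabla w)$. In both cases put $w_2=w-w_1$. By the $L^2$ and $L^p$ estimates for the Laplacian, as $w\to0$,

$$\int|\nabla w_1|^2\le E,\qquad\|w_2\|^p\le CE,\qquad\|w_2\|^2+\|w_2\|^r=o(E).$$

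If $r\le2$, then $\omega(w)\le C(w_1^2+|w_2|^r)$. If $r>2$, then $X\subset L^2$, $\omega(w)\le w^2+|w|^r$ and $\|w\|^r=o(E)$. In both cases

$$\int\omega(w)\le C\int w_1^2+o(E).$$

By (16) in $H_0^1$,

$$\int w_1^2\le\eta E+c\,q(w_1)\le\eta E+2c\,q(w)+o(E).$$

For small $\eta$ this gives (19).

For the last assertion it suffices to show that $O$ is dense in $L^s$. Start from a Morse function on a neighbourhood of $\overline\Omega$ with no critical points on $\partial\Omega$. Since $N\ge2$, its finitely many critical points in $\Omega$ can be pushed just outside $\overline\Omega$ by a diffeomorphism supported in disjoint thin tubes. The resulting function belongs to $O$, stays uniformly bounded, and differs from the original one on a set of arbitrarily small measure. □

**6.6. REMARK.** — We do not know whether Theorem 6.4 holds with $O=Y$ when $p>2$.
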